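\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathrm{L}}
\newcommand{\Hs}{\mathrm{H}}
\newcommand{\Cs}{\mathrm{C}}
\newcommand{\Ws}{\mathrm{W}}
\newcommand{\Us}{\mathrm{U}}
\newcommand{\Es}{\mathrm{E}}
\newcommand{\Ds}{\mathrm{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lh}{\mathcal{L}_h}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\md}{\partial^{\bullet}}
\newcommand{\ou}{\overline{u}}
\newcommand{\op}{\overline{p}}
\newcommand{\dx}{\,\mathrm{d}\boldsymbol{x}}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
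\newcommand{\tn}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\title{A short error analysis of a space-time interface-fitted method
for moving-subdomain control problems\\ with energy regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error estimate of Nguyen, Hoang, Le, and Ta for
the piecewise linear, interface-fitted space-time discretization of a parabolic
control problem with energy regularization. The setting is theirs: one or two
spatial dimensions, a $\Cs^2$ space-time interface, a fixed regularization
parameter, and a state and adjoint that are globally $\Hs^1$ and piecewise
$\Hs^s$ in space-time, with $s\ge2$. The proof combines an energy inequality
with a single bound on the region between the exact and discrete interfaces.
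It has no case distinctions and uses no inverse inequality. It gives the rate
$h$ in the discrete energy norm for every $s\ge2$, including the range in which
the original rates were $h\sqrt{\abs{\log h}}$ and $h^{2/3}$.
\end{abstract}

\noindent\textbf{Key words.} optimal control, moving interface, space-time
finite elements, a priori error estimates.

\smallskip
\noindent\textbf{MSC codes.} 49N10, 65M15, 65M60.

\section{Introduction}\label{sec:intro}

Fix $T>0$ and a bounded Lipschitz polyhedron $\Omega\subset\R^m$, where $m=1$
or $2$. A moving interface sweeps out a $\Cs^2$ hypersurface $\Gamma^\ast$,
which divides $Q_T:=\Omega\times(0,T)$ into two open sets $Q_1$ and $Q_2$. The
interface is carried by a field
$\vb\in\Cs([0,T],\mathbf{C}^2(\overline\Omega))$ with $\nabla\cdot\vb=0$, and
the diffusion coefficient $\kappa$ equals a constant $\kappa_i>0$ in $Q_i$. A
control $f$ determines a state $u=u(f)$ through
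\begin{equation}\label{eq:state}
\left\{\begin{array}{ll}
\partial_tu+\vb\cdot\nabla u-\nabla\cdot(\kappa\nabla u)=f\qquad
   &\text{in } Q_T,\\
u=0&\text{on } \partial\Omega\times(0,T),\\
u(\cdot,0)=0&\text{in } \Omega.
\end{array}\right.
\end{equation}
The equation is understood weakly, which accounts for the transmission
conditions on $\Gamma^\ast$. Write $\Ws:=\Ls^2((0,T),\Hs^1_0(\Omega))$, with
$\norm{w}_{\Ws}^2:=\int_{Q_T}\kappa\abs{\nabla w}^2\dx\dt$. For a target
$u_d\in\Ls^2(Q_T)$ and a fixed $\eta>0$, the control problem with energy
regularization reads
\begin{equation}\label{eq:control}
\min_{f\in\Ws'}\ \frac12\norm{u(f)-u_d}_{\Ls^2(Q_T)}^2
+\frac\eta2\norm{f}_{\Ws'}^2 .
\end{equation}

Nguyen, Hoang, Le, and Ta \cite{NHLT} discretize the optimality system of
\eqref{eq:control} by linear elements on quasi-uniform, interface-fitted meshes
of $Q_T$. Their main result \cite[Theorem~4.5]{NHLT} assumes that the state and
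adjoint lie in $\Hs^1(Q_T)\cap\Hs^s(Q_1\cup Q_2)$. For small mesh size $h$, it
bounds the error in a discrete energy norm at the rate
\begin{equation}\label{eq:old}
\begin{cases}
h\sqrt{\abs{\log h}}&\text{if } m=1 \text{ and } s=2,\\
h^{2/3}&\text{if } m=2 \text{ and } 2\le s\le 5/2,\\
h&\text{if } s>(m+3)/2.
\end{cases}
\end{equation}
Our aim is a simpler proof of that theorem.

\subsection{Relevant literature}

The discrete norm and the underlying space-time method go back to Steinbach
\cite{Steinbach}. Langer, Steinbach, Tr\"oltzsch, and Yang \cite{LSTY} analyzed
\eqref{eq:control} for the heat equation without an interface. They prove a
discrete inf-sup condition from the skew-symmetric coupling of state and
adjoint. They then integrate the adjoint error by parts in time, and control
the resulting term at $t=T$ by an inverse trace inequality. The proof in
\cite{NHLT}, which is the only one we know for the interface problem, follows
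the same plan. It adds seven mismatch and interpolation estimates
\cite[Lemmas~4.3 and~4.4]{NHLT}, based on results of Chen and Zou \cite{CZ} and
of the companion papers \cite{NLHT,TNH}. Sobolev embeddings in those estimates
produce the three cases in \eqref{eq:old}.

For elliptic problems, a known way to avoid such losses is to bound the
$\Ls^2$-norm on a thin strip by the global $\Hs^1$-norm. See Li, Melenk,
Wohlmuth, and Zou \cite{LMWZ} for interfaces, and Elliott and Ranner \cite{ER}
for curved boundaries. An elementwise version appears in
\cite[Lemmas~3.2 and~3.3]{NLHT}, where it serves to compare a function with its
extensions, while the error in the coefficient is treated by embeddings.

\subsection{Contributions and outline}

Under the hypotheses of \cite[Theorem~4.5]{NHLT}, Theorem~\ref{thm:main} gives
the rate $h$ in all three cases of \eqref{eq:old}. It needs shape regularity of
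the fitted meshes but not quasi-uniformity. As in \cite{NHLT}, the regularity
of the solution is assumed and the constant depends on $\eta$. Three
observations shorten the proof.
\begin{enumerate}
\item \emph{The term at $t=T$ is zero.} The adjoint vanishes at $t=T$, and
hence so does its nodal interpolant. This removes the elementwise trace and
inverse inequalities, along with the higher-order $\Ls^2$ interpolation
estimates they require.
\item \emph{An energy inequality suffices for stability.} Testing a discrete
pair $(y,q)$ against $(q+\eta y,y)$ controls both spatial gradients. The time
derivative is then read off from the state equation, and there are no
auxiliary parameters to choose.
\item \emph{One strip inequality controls every effect of the interface.} We
apply it to the coefficient error as well, so that the cases in \eqref{eq:old}
do not arise.
\end{enumerate}

Several ingredients are borrowed. The test pair is a reduced form of the one in
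\cite{LSTY}, and the integration by parts in time also comes from there.
Gaining coercivity by transforming the test functions is a familiar device;
see \cite{LR26} and its references. Interpolating through extensions follows
\cite[Lemma~3.4]{NLHT}. The strip inequality is known, as noted above. Our proof
of it adapts the vector-field proof of the trace inequality
\cite[Section~1.5]{Grisvard}, and compares a level set function with its
interpolant, as is usual for unfitted methods \cite{LehR}.

We prove all these steps, and use no lemma of \cite{NHLT} or of its companion
papers. Apart from basic Sobolev calculus, we quote only the Poincar\'e and
trace inequalities \eqref{eq:classical}, the interpolation estimate on one
simplex \eqref{eq:simplex}, and the extension property \eqref{eq:extension},
which already enters the statement of the theorem.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:system}
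recalls the optimality system. Section~\ref{sec:fem} contains the method and
the proof.

\section{Preliminaries}\label{sec:prelim}

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of
$\Ls^2(Q_T)$, for scalar and vector fields alike. The spatial gradient is
$\nabla$, the space-time gradient is $\Ds:=(\nabla,\partial_t)^\top$, and the
material derivative is $\md:=\partial_t+\vb\cdot\nabla$. The Poincar\'e and
trace inequalities \cite[Chapter~1]{Grisvard} state that
\begin{equation}\label{eq:classical}
\norm{w}\le C\norm{\nabla w}\quad\forall w\in\Ws,\qquad
\norm{g}_{\Ls^2(\partial Q_T)}\le C\norm{g}_{\Hs^1(Q_T)}
\quad\forall g\in\Hs^1(Q_T).
\end{equation}

Let $\Us:=\{w\in\Ws\mid\partial_tw\in\Ws'\}$, and let $\Us_0$ and $\Us_T$
consist of the elements of $\Us$ that vanish at $t=0$ and at $t=T$,
respectively. With $\langle\cdot,\cdot\rangle$ the pairing of $\Ws'$ and $\Ws$,
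the bilinear form of \eqref{eq:state} is
\[
a(u,\varphi):=\langle\partial_tu,\varphi\rangle+(\vb\cdot\nabla u,\varphi)
+(\kappa\nabla u,\nabla\varphi),\qquad u\in\Us_0,\ \varphi\in\Ws.
\]
If $u\in\Hs^1(Q_T)$, the first two terms add up to $(\md u,\varphi)$. Since
$\nabla\cdot\vb=0$, integration by parts gives
\begin{equation}\label{eq:green}
(\md w,\psi)+(w,\md\psi)=\Big[\int_\Omega w\psi\dx\Big]_{t=0}^{t=T}
\qquad\forall w,\psi\in\Ws\cap\Hs^1(Q_T).
\end{equation}

As usual, the $\Cs^2$ regularity of $\Gamma^\ast$ is meant up to
$\partial Q_T$. We express it by a level set function
$\rho\in\Cs^2(\overline{Q_T})$, obtained by patching local defining functions
with a partition of unity, such that
\begin{equation}\label{eq:levelset}
\rho<0\ \text{ in } Q_1,\qquad \rho>0\ \text{ in } Q_2,\qquad
\Ds\rho\ne0\ \text{ wherever } \rho=0.
\end{equation}

\section{Reduced optimality system}\label{sec:system}

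The system discretized in \cite{NHLT} arises from the optimality conditions of
\eqref{eq:control} by eliminating the control. It asks for a state and an
adjoint $(\ou,\op)\in\Us_0\times\Ws$ with
\begin{equation}\label{eq:system}
\A\big((\ou,\op),(\varphi,\phi)\big)=(u_d,\phi)
\qquad\forall(\varphi,\phi)\in\Ws\times\Us_0,
\end{equation}
where
\[
\A\big((u,p),(\varphi,\phi)\big):=a(u,\varphi)
+\frac1\eta(\kappa\nabla p,\nabla\varphi)+(u,\phi)-a(\phi,p).
\]
Its derivation and unique solvability are discussed in
\cite[Sections~2 and~3]{NHLT}. The error estimate, both there and here, starts
from a given regular solution in $\Us_0\times\Us_T$.

\begin{remark}
For a solution with $\op\in\Hs^1(Q_T)$, the condition $\op\in\Us_T$ is
automatic. Indeed, take $\varphi=0$ and $\phi=\phi_n:=(t/T)^n\op$ in
\eqref{eq:system}. By \eqref{eq:green},
\[
\norm{\op(\cdot,T)}_{\Ls^2(\Omega)}^2
=(\md\op+\ou-u_d,\phi_n)-(\kappa\nabla\op,\nabla\phi_n),
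\]
and the right-hand side tends to $0$ as $n\to\infty$ by dominated convergence.
\end{remark}

\section{Finite element discretization}\label{sec:fem}

Let $\{\mathcal T_h\}$ be a shape-regular family of conforming simplicial meshes
of $Q_T$, with $h$ the largest element diameter. The elements are divided into
two classes, whose unions have interiors $Q_{1,h}$ and $Q_{2,h}$. The mesh is
interface-fitted in the following sense:
\begin{equation}\label{eq:fitted}
\text{every element } K\subset\overline{Q_{i,h}}
\text{ has all its vertices in } \overline{Q_i}\qquad(i=1,2).
\end{equation}
This covers the meshes of \cite{NHLT}, described in \cite[Section~3.1]{NLHT}.
There, an element cut by $\Gamma^\ast$ has $m+1$ vertices on $\Gamma^\ast$ and
belongs to the side of its remaining vertex. The exact and discrete subdomains
disagree on
\[
S_h:=\big(Q_1\setminus\overline{Q_{1,h}}\big)\cup
\big(Q_2\setminus\overline{Q_{2,h}}\big).
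\]

For $g\in\Cs(\overline{Q_T})$, let $\Lh g$ be the continuous piecewise linear
function that agrees with $g$ at every vertex, including those on
$\partial Q_T$. As $m+1\le3$, we have $\Hs^2(Q_T)\subset\Cs(\overline{Q_T})$ and
\cite[Section~3.1]{Ciarlet}
\begin{equation}\label{eq:simplex}
\norm{g-\Lh g}_{\Hs^1(K)}\le Ch\norm{g}_{\Hs^2(K)}
\qquad\forall g\in\Hs^2(Q_T),\ K\in\mathcal T_h.
\end{equation}

Constants $C$ may depend on $Q_T$, $\rho$, $\norm{\vb}_{\Ls^\infty(Q_T)}$,
$\kappa$, $\eta$, the shape regularity, and the exponent and operators in
\eqref{eq:extension} below. They are independent of $h$, $u_d$, and the
functions being estimated.

\subsection{Space-time interface-fitted method}

Let $\Ws_h$ be the space of continuous piecewise linear functions on
$\mathcal T_h$ that vanish on $\partial\Omega\times(0,T)$, and let
$\Us_h:=\Ws_h\cap\Us_0$. Set $\kappa_h:=\kappa_i$ in $Q_{i,h}$, and define $a_h$
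and $\A_h$ by replacing $\kappa$ with $\kappa_h$ in $a$ and $\A$. The method of
\cite{NHLT} seeks $(\ou_h,\op_h)\in\Us_h\times\Ws_h$ with
\begin{equation}\label{eq:discrete}
\A_h\big((\ou_h,\op_h),(\varphi_h,\phi_h)\big)=(u_d,\phi_h)
\qquad\forall(\varphi_h,\phi_h)\in\Ws_h\times\Us_h.
\end{equation}

For $w\in\Hs^1(Q_{1,h}\cup Q_{2,h})$, derivatives are taken separately in
$Q_{1,h}$ and $Q_{2,h}$, and $\norm{w}_{1,h}$ denotes the resulting broken
$\Hs^1$-norm. The error is measured by
\[
\tn{w}^2:=(\kappa_h\nabla w,\nabla w),\qquad
\tn{w}_\ast^2:=\tn{w}^2+\tn{z_h(\partial_tw)}^2,
\]
where $z_h(\partial_tw)\in\Ws_h$ is defined by
\begin{equation}\label{eq:riesz}
(\kappa_h\nabla z_h(\partial_tw),\nabla\zeta_h)=(\partial_tw,\zeta_h)
\qquad\forall\zeta_h\in\Ws_h.
\end{equation}
By the Poincar\'e inequality, $\tn{\cdot}$ is a norm on $\Ws$, and the choice
$\zeta_h=z_h(\partial_tw)$ gives
$\tn{z_h(\partial_tw)}\le C\norm{\partial_tw}$. Hence
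\begin{equation}\label{eq:star}
\tn{w}\le\tn{w}_\ast\le C\norm{w}_{1,h}.
\end{equation}

\begin{lemma}\label{lem:stability}
Suppose that $(y,q)\in\Us_h\times\Ws_h$ and $R\ge0$ satisfy
\[
\A_h\big((y,q),(\varphi_h,\phi_h)\big)\le R\big(\tn{\varphi_h}+\tn{\phi_h}\big)
\qquad\forall(\varphi_h,\phi_h)\in\Ws_h\times\Us_h.
\]
Then $\tn{y}_\ast+\tn{q}\le CR$.
\end{lemma}

\begin{proof}
Since $y(\cdot,0)=0$, formula \eqref{eq:green} gives $a_h(y,y)\ge\tn{y}^2$.
Test with $(q+\eta y,y)$, which is admissible because $\Us_h\subset\Ws_h$. The
two terms $\pm a_h(y,q)$ cancel, and Young's inequality yields
\begin{align*}
R\big(\tn{q+\eta y}+\tn{y}\big)
&\ge\eta\,a_h(y,y)+(\kappa_h\nabla q,\nabla y)+\frac1\eta\tn{q}^2+\norm{y}^2\\
&\ge\frac\eta2\tn{y}^2+\frac1{2\eta}\tn{q}^2.
\end{align*}
Thus $\tn{y}+\tn{q}\le CR$. Next, test with $(z,0)$, where
$z:=z_h(\partial_ty)$. By \eqref{eq:riesz} and the Poincar\'e inequality,
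\[
\tn{z}^2=(\partial_ty,z)
\le R\tn{z}-(\vb\cdot\nabla y,z)-\big(\kappa_h\nabla(y+\eta^{-1}q),\nabla z\big)
\le CR\tn{z}.\qedhere
\]
\end{proof}

The case $R=0$ shows that the square linear system \eqref{eq:discrete} has a
trivial kernel. It is therefore uniquely solvable.

\subsection{Error estimates}

Fix $s\ge2$. As in \cite{NHLT}, the error is formulated with extension
operators $\Es_1,\Es_2$ such that, for $w\in\Hs^s(Q_1\cup Q_2)$,
\begin{equation}\label{eq:extension}
\Es_iw=w\ \text{ in } Q_i,\qquad
\norm{\Es_iw}_{\Hs^s(Q_T)}\le C\norm{w}_{\Hs^s(Q_i)}\qquad(i=1,2).
\end{equation}
Stein's operators for Lipschitz subdomains \cite[Chapter~VI]{Stein} are the
standard choice, and any choice will do. Define $\pi_sw:=\Es_iw$ in $Q_{i,h}$.

We need two auxiliary results. The first is the strip inequality.

\begin{lemma}\label{lem:strip}
Every $g\in\Hs^1(Q_T)$ satisfies
$\norm{g}_{\Ls^2(S_h)}\le Ch\norm{g}_{\Hs^1(Q_T)}$.
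\end{lemma}

\begin{proof}
Taylor's formula on each element gives $\abs{\rho-\Lh\rho}<\delta:=Mh^2$, with
$M>0$ depending only on $\rho$. By \eqref{eq:levelset} and \eqref{eq:fitted},
$\Lh\rho\le0$ on $\overline{Q_{1,h}}$ and $\Lh\rho\ge0$ on
$\overline{Q_{2,h}}$. So $\rho\,\Lh\rho\le0$ in $S_h$, and therefore
\[
\abs{\rho}\le\abs{\rho-\Lh\rho}<\delta\qquad\text{in } S_h.
\]
The Lipschitz function $\theta:=\max\{-\delta,\min\{\rho,\delta\}\}$ satisfies
$\abs\theta\le\delta$. Its gradient equals $\Ds\rho$ where $\abs\rho<\delta$ and
vanishes almost everywhere else. By density, we may assume
$g\in\Cs^1(\overline{Q_T})$. With $\nu$ the outer normal of $Q_T$, the
space-time divergence theorem and the trace inequality give
\begin{align*}
\int_{S_h}g^2\abs{\Ds\rho}^2\dx\dt
&\le\int_{Q_T}\Ds\theta\cdot g^2\Ds\rho\dx\dt\\
&=\int_{\partial Q_T}\theta g^2\,\Ds\rho\cdot\nu\,\mathrm{d}S
-\int_{Q_T}\theta\operatorname{div}(g^2\Ds\rho)\dx\dt
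\le C\delta\norm{g}_{\Hs^1(Q_T)}^2.
\end{align*}
Also, $\int_{S_h}g^2\abs\rho\dx\dt\le\delta\norm{g}^2$. Adding the two bounds
proves the lemma, because $\abs{\Ds\rho}^2+\abs\rho$ has a positive minimum on
$\overline{Q_T}$ by \eqref{eq:levelset}.
\end{proof}

The second result concerns the interpolation errors of a function and of its
flux,
\[
e(w):=\Lh w-w,\qquad\sigma(w):=\kappa_h\nabla\Lh w-\kappa\nabla w.
\]

\begin{lemma}\label{lem:interpolation}
Let $w\in\Hs^1(Q_T)\cap\Hs^s(Q_1\cup Q_2)$ with $s\ge2$. Then
$w\in\Cs(\overline{Q_T})$ and
\[
\norm{\pi_sw-\Lh w}_{1,h}+\norm{e(w)}_{\Hs^1(Q_T)}+\norm{\sigma(w)}
\le Ch\norm{w}_{\Hs^s(Q_1\cup Q_2)}.
\]
\end{lemma}

\begin{proof}
The functions $\Es_1w,\Es_2w\in\Hs^2(Q_T)$ are continuous on $\overline{Q_T}$.
They agree on $\Gamma^\ast$, since both have there the trace of
$w\in\Hs^1(Q_T)$. Hence $w$ is continuous and equals $\Es_iw$ on
$\overline{Q_i}$. By \eqref{eq:fitted},
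\[
\pi_sw-\Lh w=\Es_iw-\Lh\Es_iw\qquad\text{in } Q_{i,h}.
\]
Squaring \eqref{eq:simplex}, summing over the elements, and using
\eqref{eq:extension} bounds the first term.

Up to a null set, $Q_T$ is the union of the four open sets $Q_i\cap Q_{j,h}$.
On those with $i=j$, we have $\pi_sw=w$ and $\kappa_h=\kappa$. The other two lie
in $S_h$, and on each of them $\pi_sw-w=\pm(\Es_1w-\Es_2w)$. Applying
Lemma~\ref{lem:strip} to $\Es_iw$ and to its first derivatives, we obtain
\[
\norm{\pi_sw-w}_{1,h}+\norm{(\kappa_h-\kappa)\nabla w}
\le C\sum_{i=1}^2\norm{\Es_iw}_{\Hs^1(S_h)}
\le Ch\norm{w}_{\Hs^s(Q_1\cup Q_2)}.
\]
The remaining two terms are now bounded through the identities
$e(w)=(\Lh w-\pi_sw)+(\pi_sw-w)$ and
$\sigma(w)=\kappa_h\nabla e(w)+(\kappa_h-\kappa)\nabla w$.
\end{proof}

The main theorem follows by inserting these errors into
Lemma~\ref{lem:stability}.

\begin{theorem}\label{thm:main}
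Let $m\in\{1,2\}$, let $\Gamma^\ast$ be of class $\Cs^2$ as in
\eqref{eq:levelset}, and let the meshes be shape-regular and satisfy
\eqref{eq:fitted}. Let $(\ou,\op)\in\Us_0\times\Us_T$ solve \eqref{eq:system},
and let $(\ou_h,\op_h)\in\Us_h\times\Ws_h$ solve \eqref{eq:discrete}. If
$\ou,\op\in\Hs^1(Q_T)\cap\Hs^s(Q_1\cup Q_2)$ for some $s\ge2$, and $\pi_s$ is
built from the extensions \eqref{eq:extension}, then
\[
\sqrt{\tn{\pi_s\ou-\ou_h}_\ast^2+\tn{\pi_s\op-\op_h}^2}
\le Ch\left(\norm{\ou}_{\Hs^s(Q_1\cup Q_2)}
+\norm{\op}_{\Hs^s(Q_1\cup Q_2)}\right).
\]
\end{theorem}

\begin{proof}
Write $N$ for the sum of the two norms on the right. The lateral boundary, the
bottom, and the top of $Q_T$ are unions of mesh faces. If a continuous function
vanishes on one of these three sets, then so does its nodal interpolant.
Consequently,
\[
y:=\Lh\ou-\ou_h\in\Us_h,\qquad q:=\Lh\op-\op_h\in\Ws_h,\qquad
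e(\op)(\cdot,T)=0.
\]
For $(\varphi_h,\phi_h)\in\Ws_h\times\Us_h$, the right-hand sides of
\eqref{eq:system} and \eqref{eq:discrete} coincide, so that
\begin{align*}
\A_h\big((y,q),(\varphi_h,\phi_h)\big)
&=\A_h\big((\Lh\ou,\Lh\op),(\varphi_h,\phi_h)\big)
 -\A\big((\ou,\op),(\varphi_h,\phi_h)\big)\\
&=\big(\md e(\ou),\varphi_h\big)
 +\big(\sigma(\ou)+\eta^{-1}\sigma(\op),\nabla\varphi_h\big)\\
&\quad+\big(e(\ou),\phi_h\big)-\big(\sigma(\op),\nabla\phi_h\big)
 -\big(\md\phi_h,e(\op)\big).
\end{align*}
Since $\phi_h$ vanishes at $t=0$ and $e(\op)$ vanishes at $t=T$, formula
\eqref{eq:green} gives $-(\md\phi_h,e(\op))=(\md e(\op),\phi_h)$, with no
boundary term. Lemma~\ref{lem:interpolation} and the Cauchy--Schwarz and
Poincar\'e inequalities now give
\[
\A_h\big((y,q),(\varphi_h,\phi_h)\big)
\le ChN\big(\tn{\varphi_h}+\tn{\phi_h}\big).
\]
By Lemma~\ref{lem:stability},
\begin{equation}\label{eq:discrete-error}
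\tn{y}_\ast+\tn{q}\le ChN.
\end{equation}
Finally, $\pi_s\ou-\ou_h=(\pi_s\ou-\Lh\ou)+y$ and
$\pi_s\op-\op_h=(\pi_s\op-\Lh\op)+q$. The terms in parentheses are at most
$ChN$ in $\tn{\cdot}_\ast$, by \eqref{eq:star} and
Lemma~\ref{lem:interpolation}.
\end{proof}

For $h\le1/3$, we have $h\le h\sqrt{\abs{\log h}}$ and $h\le h^{2/3}$. Thus
Theorem~\ref{thm:main} contains all three estimates \eqref{eq:old} of
\cite[Theorem~4.5]{NHLT}. The error without $\pi_s$ obeys the same bound.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main},
\[
\sqrt{\tn{\ou-\ou_h}_\ast^2+\tn{\op-\op_h}^2}
\le Ch\left(\norm{\ou}_{\Hs^s(Q_1\cup Q_2)}
+\norm{\op}_{\Hs^s(Q_1\cup Q_2)}\right).
\]
\end{corollary}

\begin{proof}
Write $\ou-\ou_h=y-e(\ou)$ and $\op-\op_h=q-e(\op)$, and use
\eqref{eq:discrete-error}, \eqref{eq:star}, and Lemma~\ref{lem:interpolation}.
\end{proof}

\begin{thebibliography}{99}

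\bibitem{CZ}
Z.~Chen and J.~Zou, \emph{Finite element methods and their convergence for
elliptic and parabolic interface problems}, Numer. Math., 79 (1998),
pp.~175--202.

\bibitem{Ciarlet}
P.~G. Ciarlet, \emph{The Finite Element Method for Elliptic Problems},
North-Holland, Amsterdam, 1978.

\bibitem{ER}
C.~M. Elliott and T.~Ranner, \emph{Finite element analysis for a coupled
bulk-surface partial differential equation}, IMA J. Numer. Anal., 33 (2013),
pp.~377--402.

\bibitem{Grisvard}
P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, Boston,
1985.

\bibitem{LSTY}
U.~Langer, O.~Steinbach, F.~Tr\"oltzsch, and H.~Yang, \emph{Space-time finite
element discretization of parabolic optimal control problems with energy
regularization}, SIAM J. Numer. Anal., 59 (2021), pp.~675--695;
arXiv:2004.09504.

\bibitem{LehR}
C.~Lehrenfeld and A.~Reusken, \emph{Analysis of a high order unfitted finite
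element method for elliptic interface problems}, arXiv:1602.02970, 2016.

\bibitem{LMWZ}
J.~Li, J.~M. Melenk, B.~Wohlmuth, and J.~Zou, \emph{Optimal a priori estimates
for higher order finite elements for elliptic interface problems}, Appl. Numer.
Math., 60 (2010), pp.~19--37.

\bibitem{LR26}
R.~L\"oscher and M.~Reichelt, \emph{Coercivity by design: a unified approach to
parabolic variational formulations}, arXiv:2611.36412, 2026.

\bibitem{NHLT}
Q.~H. Nguyen, P.~C. Hoang, V.~C. Le, and T.~T.~M. Ta, \emph{A space-time
interface-fitted method for moving-subdomain distributed control problems with
energy regularization}, arXiv:2506.10924, 2025.

\bibitem{NLHT}
Q.~H. Nguyen, V.~C. Le, P.~C. Hoang, and T.~T.~M. Ta, \emph{A fitted space-time
finite element method for an advection-diffusion problem with moving
interfaces}, arXiv:2407.08439, 2024.

\bibitem{Stein}
E.~M. Stein, \emph{Singular Integrals and Differentiability Properties of
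Functions}, Princeton University Press, Princeton, 1970.

\bibitem{Steinbach}
O.~Steinbach, \emph{Space-time finite element methods for parabolic problems},
Comput. Methods Appl. Math., 15 (2015), pp.~551--566.

\bibitem{TNH}
T.~T.~M. Ta, Q.~H. Nguyen, and D.~N. H\`ao, \emph{Error analysis of the
space-time interface-fitted finite element method for an inverse source problem
for an advection-diffusion equation with moving subdomains}, arXiv:2502.06176,
2025.

\end{thebibliography}

\end{document}
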